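\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Hk}{\mathcal{H}_k}

\title{A Short Convergence Proof for Compressed\\ Newton-direction-based Thresholding Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed Newton thresholding methods take a Newton step on a few coordinates and a scaled gradient step on the others, and then apply hard or relaxed optimal thresholding.
Meng and Zhao gave convergence theorems for four such methods under the restricted isometry property.
We give a short proof of all four theorems, starting from the definition of the restricted isometry constant.
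All intermediate errors are measured in one restricted norm, and a convexity argument replaces the sorted block decomposition used in earlier analyses of relaxed optimal thresholding.
The proof needs no case distinctions and yields the original stepsize ranges and contraction factors, with equal or smaller noise constants.
It also removes the ambient dimension from the hypotheses.
\end{abstract}

\section{Introduction}
Recovering a sparse signal from a small number of linear measurements is a basic task in compressed sensing \cite{FR}.
Given $A\in\mathbb{R}^{m\times n}$, $y\in\mathbb{R}^m$ and a sparsity level $k\le n$, it is commonly modeled as
\begin{equation}\label{prob}
\min_{z\in\mathbb{R}^n}\left\{\|y-Az\|_2^2:\ \|z\|_0\le k\right\}.
\end{equation}

Thresholding methods for \eqref{prob} alternate between a descent step and a step that restores sparsity.
The first may use the gradient \cite{BD,F} or a Newton-type direction \cite{MZ20}.
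The second may use hard thresholding \cite{BD,F} or relaxed optimal thresholding \cite{Z,ZL21,MZKS}.
Meng and Zhao \cite{MZ} introduced the compressed Newton direction and four algorithms based on it, called CNHT, CNHTP, CNOT and CNOTP.
Their main result is that, under a restricted isometry condition, each algorithm contracts the error up to a noise term \cite[Theorems 3.4, 3.6, 3.8 and 3.9]{MZ}.\footnote{All references to \cite{MZ} are to the arXiv version, which is the one we have consulted.}
Later papers treat a diagonally scaled gradient \cite{MZ26} and a pursuit method with a sparse Newton direction \cite{SMZ}. Neither covers these four theorems.

The analysis in \cite{MZ} combines a bound for the search direction with three estimates quoted from earlier papers, and then examines two ranges of stepsizes for each algorithm.
In this paper, we prove the whole result directly.
We keep the splitting of the search direction used in \cite{MZ} and simplify the rest as follows.
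\begin{itemize}
\item \emph{Relaxed optimal thresholding.} The analyses in \cite{Z,ZL21,XZ} sort the relaxed weights, cut them into blocks and bound the sum of the block maxima.
We only use that the weight vector is an average of binary vectors.
This is the main simplification, and it lowers a factor $3$ to $2$.
\item \emph{Hard thresholding and pursuit.} The golden ratio in the hard thresholding bound of \cite{SL,ZL23} is obtained as the norm of a $2\times2$ matrix.
In the pursuit step we split off the noise by linearity, so that the quadratic inequality of \cite{F} does not arise.
\item \emph{Stepsize.} One inclusion of intervals replaces the eight cases.
\end{itemize}
The estimates are stated in a common norm, so each theorem follows by composing them.
This also avoids an inequality in the proof of \cite[Theorem 3.8]{MZ} that can fail (see Remark~\ref{rem-gap}).

Section~\ref{sec-alg} recalls the algorithms.
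Section~\ref{sec-theory} proves the main results, Theorems~\ref{thm-ht} and~\ref{thm-ot}, and checks that they contain those of \cite{MZ}.

\medskip\noindent\textbf{Notation:}
For $\Lambda\subseteq\{1,\dots,n\}$, we write $\overline{\Lambda}$ for its complement and $A_\Lambda$ for the corresponding column submatrix of $A$.
The vector $z_\Lambda\in\mathbb{R}^n$ agrees with $z$ on $\Lambda$ and vanishes elsewhere.
We put $\|z\|_0=|\supp(z)|$ and call $z$ $k$-sparse if $\|z\|_0\le k$.
Hard thresholding is given by $\Hk(z)=z_T$, where $T$ indexes $k$ entries of largest magnitude, with ties broken arbitrarily.
The entrywise product is $\otimes$, the all-ones vector is $\mathbf{e}$, and $\varphi=(1+\sqrt5)/2$.

\section{Algorithms}\label{sec-alg}
The algorithms of \cite{MZ} depend on an integer $q\ge k$, a stepsize $\lambda>0$ and parameters $\alpha,\gamma>0$. They start from $x^{(0)}=\mathbf{0}$.

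\subsection{Search direction}
At the iterate $x^{(p)}$, let $\Omega^p=\supp\mathcal{H}_q(A^\top(y-Ax^{(p)}))$.
Let $D_p$ be the block diagonal matrix with the block $(A_{\Omega^p}^\top A_{\Omega^p})^{-1}$ on $\Omega^p$ and the block $\alpha\gamma I$ on $\overline{\Omega^p}$. It is written $M(\Omega^p)Z(\Omega^p)$ in \cite{MZ}.
The compressed Newton step is
\begin{equation}\label{step}
u^{(p)}=x^{(p)}+\lambda D_pA^\top(y-Ax^{(p)}).
\end{equation}

\subsection{Thresholding and pursuit}
Let $\mathcal{P}=\{w\in[0,1]^n:\mathbf{e}^\top w=k\}$, and let $w^{(p)}$ be any minimizer of $\|y-A(w\otimes u^{(p)})\|_2$ over $w\in\mathcal{P}$.
For a $k$-sparse vector $z$, the pursuit step returns
\[
\Pi(z)=\arg\min_{v}\left\{\|y-Av\|_2:\ \supp(v)\subseteq\supp(z)\right\}.
\]
The four algorithms are
\begin{align*}
\text{CNHT:}\quad x^{(p+1)}&=\Hk(u^{(p)}), &
\text{CNHTP:}\quad x^{(p+1)}&=\Pi(\Hk(u^{(p)})),\\
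\text{CNOT:}\quad x^{(p+1)}&=\Hk(w^{(p)}\otimes u^{(p)}), &
\text{CNOTP:}\quad x^{(p+1)}&=\Pi(\Hk(w^{(p)}\otimes u^{(p)})).
\end{align*}
In each of them, every iterate is $k$-sparse.

\section{Theoretical analysis}\label{sec-theory}
\begin{definition}[\cite{CT}]
The restricted isometry constant $\delta_s$ of $A$ is the least nonnegative number such that the eigenvalues of $A_\Lambda^\top A_\Lambda$ lie in $[1-\delta_s,1+\delta_s]$ whenever $|\Lambda|\le s$.
\end{definition}

Thus $\delta_s$ is nondecreasing in $s$. For $|\Lambda|\le s$ we have $\|A_\Lambda\|_2\le\sqrt{1+\delta_s}$ and $\|A_\Lambda^\top A_\Lambda-I\|_2\le\delta_s$. The latter bound gives
\begin{equation}\label{rip}
\|((A^\top A-I)v)_\Lambda\|_2\le\delta_s\|v\|_2\qquad\text{if }|\Lambda\cup\supp(v)|\le s.
\end{equation}

The following setting is fixed throughout the section.
Let $y=Ax+\eta$ with $x\in\mathbb{R}^n$, and let $S$, with $|S|=k$, index $k$ entries of $x$ of largest magnitude. Then
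\[
y=Ax_S+\eta',\qquad\text{where }\eta':=Ax_{\overline S}+\eta.
\]
We assume that
\begin{equation}\label{standing}
\delta:=\delta_{\max\{q,3k\}}<1,\qquad \frac1{1+\delta_q}\le\alpha\gamma\le\frac1{1-\delta_q}.
\end{equation}
Let $t$ be any integer with $tk\ge\min\{n,q+2k\}$. The statements in \cite{MZ} correspond to $t=\lceil n/k\rceil$.
Put
\begin{align*}
\Delta&:=\max\left\{\Big|1-\frac{\lambda}{1-\delta_q}\Big|,\ \Big|1-\frac{\lambda}{1+\delta_q}\Big|\right\}, &
\psi&:=2\delta+\sqrt t\,\delta^2,\\
\mu&:=\delta_{3k}+\Delta\,(1+\sqrt t\,\delta_{3k}), &
\nu&:=\frac{\lambda\sqrt{t(1+\delta_k)}}{1-\delta_q}.
\end{align*}
Errors before thresholding are measured in the norm
\[
\|z\|_*:=\max_{|T|\le k}\|z_{S\cup T}\|_2 .
\]

Three lemmas are common to all four algorithms.
The first is the golden ratio bound of Shen and Li \cite{SL} and Zhao and Luo \cite{ZL23}.
Our proof starts from the comparison of $S\setminus T$ with $T\setminus S$ used in \cite{F}.

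\begin{lemma}\label{lem-hard}
Every $z\in\mathbb{R}^n$ satisfies $\|\Hk(z)-x_S\|_2\le\varphi\|z-x_S\|_*$.
\end{lemma}

\begin{proof}
Write $\Hk(z)=z_T$ with $|T|=k$. Put $h=z-x_S$, $a=\|h_T\|_2$ and $b=\|h_{S\setminus T}\|_2$.
Since $|S\setminus T|=|T\setminus S|$ and $z=h$ outside $S$, we have $\|z_{S\setminus T}\|_2\le\|z_{T\setminus S}\|_2\le a$.
Hence $\|x_{S\setminus T}\|_2\le a+b$, and
\[
\|z_T-x_S\|_2^2=\|x_{S\setminus T}\|_2^2+\|h_T\|_2^2\le(a+b)^2+a^2\le\varphi^2(a^2+b^2)=\varphi^2\|h_{S\cup T}\|_2^2 .
\]
The last inequality holds because the symmetric matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ has eigenvalues $\varphi$ and $-1/\varphi$.
\end{proof}

The second lemma bounds the error of the step \eqref{step}.
The splitting and the partition in its proof come from \cite[Lemma 3.3]{MZ}.
We apply them only to the coordinates that matter, as is done for sparse or diagonally scaled directions in \cite{MZKS,MZ26,SMZ}.

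\begin{lemma}\label{lem-dir}
If $x^{(p)}$ is $k$-sparse, then $\|u^{(p)}-x_S\|_*\le\mu\|x^{(p)}-x_S\|_2+\nu\|\eta'\|_2$.
\end{lemma}

\begin{proof}
By \eqref{standing}, the eigenvalues of the symmetric matrix $B=\lambda D_p$ lie in $[\frac{\lambda}{1+\delta_q},\frac{\lambda}{1-\delta_q}]$, so $\|B-I\|_2\le\Delta$.
Put $v=x_S-x^{(p)}$ and $f=(A^\top A-I)v$.
Since $\supp(v)\subseteq S\cup\supp(x^{(p)})$, \eqref{rip} gives $\|f\|_*\le\delta_{3k}\|v\|_2$.
From $A^\top(y-Ax^{(p)})=v+f+A^\top\eta'$ we get
\[
u^{(p)}-x_S=f+(B-I)(v+f)+BA^\top\eta'.
\]
Let $|T|\le k$ and $W=S\cup T\cup\Omega^p$.
By its block structure, $B$ commutes with restriction to $W$. Therefore
\[
\|(u^{(p)}-x_S)_{S\cup T}\|_2\le\|f\|_*+\Delta\left(\|v\|_2+\|f_W\|_2\right)+\frac{\lambda}{1-\delta_q}\|(A^\top\eta')_W\|_2 .
\]
As $|W|\le tk$, the set $W$ is a union of $t$ sets of size at most $k$.
Summing squares over them gives $\|f_W\|_2\le\sqrt t\,\|f\|_*$ and $\|(A^\top\eta')_W\|_2\le\sqrt{t(1+\delta_k)}\,\|\eta'\|_2$, and the lemma follows.
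\end{proof}

Every contraction factor below has the form $c\mu$ with $c\ge1$. The corresponding stepsize range is the open interval
\[
J(c):=\big((1+\delta_q)(1-\theta),\ (1-\delta_q)(1+\theta)\big),\qquad\text{where }\theta:=\frac{1/c-\delta_{3k}}{1+\sqrt t\,\delta_{3k}} .
\]
Its elements are positive, since $\theta\le1$.

\begin{lemma}\label{lem-step}
If $c\ge1$ and $c\psi<1$, then $J(c)$ is nonempty, and $c\mu<1$ for every $\lambda\in J(c)$.
\end{lemma}

\begin{proof}
The right endpoint minus the left one is $2(\theta-\delta_q)$. This is positive because $\delta_{3k}+\delta_q(1+\sqrt t\,\delta_{3k})\le\psi<1/c$.
For $\lambda\in J(c)$ we have
\[
1-\theta<\frac{\lambda}{1+\delta_q}\le\frac{\lambda}{1-\delta_q}<1+\theta .
\]
So $\Delta<\theta$, which is the inequality $c\mu<1$.
\end{proof}

\subsection{Results for CNHT and CNHTP}
For the pursuit step we use Foucart's orthogonality argument \cite{F}, applied to noiseless data only.

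\begin{lemma}\label{lem-pursuit}
Every $k$-sparse vector $z$ satisfies
\[
\|\Pi(z)-x_S\|_2\le\frac{\|z-x_S\|_2}{\sqrt{1-\delta_{2k}^2}}+\frac{\|\eta'\|_2}{\sqrt{1-\delta_k}} .
\]
\end{lemma}

\begin{proof}
Let $T=\supp(z)$. Then $\Pi(z)=Qy$, where $Q$ is the pseudoinverse of $A_T$ padded with zero rows outside $T$, and $\|Q\|_2\le1/\sqrt{1-\delta_k}$.
Thus $\Pi(z)-x_S=r+Q\eta'$, where $r=QAx_S-x_S$ is supported in $S\cup T$.
The normal equations read $(A^\top Ar)_T=0$, so $\|r_T\|_2\le\delta_{2k}\|r\|_2$ by \eqref{rip}.
Since $r$ agrees with $z-x_S$ outside $T$,
\[
(1-\delta_{2k}^2)\|r\|_2^2\le\|r_{\overline T}\|_2^2\le\|z-x_S\|_2^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-ht}
Assume \eqref{standing}, and consider one of the following algorithms, with the indicated hypothesis and constants:
\begin{align*}
&\text{CNHT }(i=1): && \varphi\psi<1, && c_1=\varphi, && \tau_1=\varphi\nu;\\
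&\text{CNHTP }(i=2): && \varphi\psi<1-\delta, && c_2=\frac{\varphi}{\sqrt{1-\delta_{2k}^2}}, &&
\tau_2=\frac{\tau_1}{\sqrt{1-\delta_{2k}^2}}+\frac1{\sqrt{1-\delta_k}}.
\end{align*}
Then $J(c_i)$ is nonempty. For every $\lambda\in J(c_i)$ we have $\rho_i:=c_i\mu<1$ and
\begin{equation}\label{main}
\|x^{(p+1)}-x_S\|_2\le\rho_i\|x^{(p)}-x_S\|_2+\tau_i\|\eta'\|_2\qquad(p\ge0).
\end{equation}
In particular, $x^{(p)}\to x_S$ if $\eta'=0$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem-hard} and~\ref{lem-dir} give
\[
\|\Hk(u^{(p)})-x_S\|_2\le c_1\mu\|x^{(p)}-x_S\|_2+\tau_1\|\eta'\|_2 .
\]
This is \eqref{main} for CNHT, and Lemma~\ref{lem-pursuit} turns it into \eqref{main} for CNHTP.
Since $c_2\le\varphi/(1-\delta)$, each hypothesis implies $c_i\psi<1$, and Lemma~\ref{lem-step} applies.
\end{proof}

\subsection{Results for CNOT and CNOTP}
The vertices of the polytope $\mathcal{P}$ are binary.
Indeed, a point of $\mathcal{P}$ with one fractional coordinate has a second one, and a small amount can be moved between the two in either direction.
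Hence every $w\in\mathcal{P}$ is a convex combination of vectors $\mathbf{e}_R$ with $|R|=k$.

This familiar fact motivates the relaxation in \cite{Z}. We use it in the error estimate itself, which otherwise follows the outline of \cite{Z}.
Convex combinations of sparse vectors play a similar role in the analysis of $\ell_1$-minimization \cite{CZ,XX}.

\begin{lemma}\label{lem-ot}
Let $u\in\mathbb{R}^n$, and let $w$ minimize $\|y-A(w\otimes u)\|_2$ over $\mathcal{P}$. Then
\[
\sqrt{1-\delta_{2k}}\,\|w\otimes u-x_S\|_*\le2\sqrt{1+\delta_k}\,\|u-x_S\|_*+2\|\eta'\|_2 .
\]
\end{lemma}

\begin{proof}
Put $h=u-x_S$, $g=w\otimes u-x_S$ and $K=\sqrt{1+\delta_k}\,\|h\|_*$, so that $\|Ah_R\|_2\le K$ whenever $|R|\le k$.
Comparing $w$ with $\mathbf{e}_S\in\mathcal{P}$ gives $\|\eta'-Ag\|_2\le\|\eta'-Ah_S\|_2$. Hence $\|Ag\|_2\le K+2\|\eta'\|_2$.

Let $U=S\cup T$ with $|T|\le k$.
Then $g_{\overline U}=w\otimes h_{\overline U}$ is a convex combination of vectors $h_{R\setminus U}$ with $|R|=k$, so $\|Ag_{\overline U}\|_2\le K$.
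As $|U|\le2k$,
\[
\sqrt{1-\delta_{2k}}\,\|g_U\|_2\le\|Ag_U\|_2\le\|Ag\|_2+\|Ag_{\overline U}\|_2\le2K+2\|\eta'\|_2 .\qedhere
\]
\end{proof}

The next theorem has a free parameter $\sigma$. The value $\sigma=3$ gives the statements of \cite{MZ}, and $\sigma=2$ improves them.

\begin{theorem}\label{thm-ot}
Assume \eqref{standing} and let $\sigma\ge2$.
For CNOT $(i=3)$ suppose that $\sigma\varphi\psi<\sqrt{(1-\delta)/(1+\delta)}$, and for CNOTP $(i=4)$ suppose that $\sigma\varphi\psi<1-\delta$.
Then all conclusions of Theorem~\ref{thm-ht} hold with
\begin{align*}
c_3&=\sigma\varphi\sqrt{\frac{1+\delta_k}{1-\delta_{2k}}}, &
\tau_3&=c_3\nu+\frac{2\varphi}{\sqrt{1-\delta_{2k}}},\\
c_4&=\frac{\sigma\varphi}{1-\delta_{2k}}, &
\tau_4&=\frac{\tau_3}{\sqrt{1-\delta_{2k}^2}}+\frac1{\sqrt{1-\delta_k}}.
\end{align*}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem-hard}, \ref{lem-ot} and~\ref{lem-dir}, in this order, give
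\[
\|\Hk(w^{(p)}\otimes u^{(p)})-x_S\|_2\le c_3\mu\|x^{(p)}-x_S\|_2+\tau_3\|\eta'\|_2 .
\]
This is \eqref{main} for CNOT. Since $c_3/\sqrt{1-\delta_{2k}^2}\le c_4$, Lemma~\ref{lem-pursuit} turns it into \eqref{main} for CNOTP.
As $\delta_k\le\delta_{2k}\le\delta$, each hypothesis implies $c_i\psi<1$, and Lemma~\ref{lem-step} applies.
\end{proof}

\subsection{Comparison with the original statements}
Take $t=\lceil n/k\rceil$ and $\sigma=3$.
After expanding $\psi$, and squaring in the third case, our hypotheses for $i=1,2,3,4$ become
\begin{align*}
\sqrt t\,\delta^2+2\delta-1/\varphi&<0,\\
\varphi\sqrt t\,\delta^2+(2\varphi+1)\delta-1&<0,\\
9\varphi^2\left[t\delta^5+(t+4\sqrt t)\delta^4+4(\sqrt t+1)\delta^3+4\delta^2\right]+\delta-1&<0,\\
3\varphi\sqrt t\,\delta^2+(6\varphi+1)\delta-1&<0.
\end{align*}
Each polynomial is negative at $0$ and increasing on $[0,\infty)$, so each condition says that $\delta$ is below the unique positive root.
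These roots are the bounds assumed in Theorems 3.4, 3.6, 3.8 and 3.9 of \cite{MZ}, respectively. For example, the first is $\big(-1+\sqrt{1+\sqrt t/\varphi}\,\big)/\sqrt t$.

The ranges $J(c_i)$, the factors $\rho_i$ and the constants $\tau_1,\tau_3$ are exactly those of \cite{MZ}.
In $\tau_2$ and $\tau_4$, our term $1/\sqrt{1-\delta_k}$ replaces the term $\sqrt{1+\delta_k}/(1-\delta_{2k})$, which is at least as large.
Thus all four theorems follow.
(Their statements print $\eta'=Ax_S+\eta$, a misprint for the definition $\eta'=Ax_{\overline S}+\eta$ that precedes them.)

\begin{remark}
The bounds on $\delta$ in \cite{MZ} decay like $(k/n)^{1/4}$, whereas the admissible choice $t=\lceil q/k\rceil+2$ does not involve $n$.
In the range $k\le q\le2k$ recommended in \cite{MZ}, we may take $t=4$ and $\sigma=2$.
It then suffices that $\delta_{3k}\le0.24$ for CNHT, $\delta_{3k}\le0.20$ for CNHTP, and $\delta_{3k}\le0.12$ for CNOT and CNOTP.
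\end{remark}

\begin{remark}\label{rem-gap}
The proof of Theorem 3.8 in \cite{MZ}, on which Theorem 3.9 there depends, uses the bound of Lemma~\ref{lem-dir} with $\|u^{(p)}-x_S\|_2$ on the left.
That version can fail.
Let $k=q=1$ and $\lambda=\alpha=\gamma=1$, and let the columns of $A\in\mathbb{R}^{(n-1)\times n}$ be unit vectors with pairwise inner products $-1/(n-1)$.
Then $\Delta=0$ and $\mu=\delta_3=2/(n-1)$, and the hypotheses hold for large $n$.
If $x$ is a coordinate vector and $\eta=0$, then
\[
\|u^{(0)}-x\|_2=\|(A^\top A-I)x\|_2=\frac1{\sqrt{n-1}}>\mu\|x^{(0)}-x\|_2\qquad(n>5).
\]
Our proof is unaffected, because Lemma~\ref{lem-ot} needs only $\|u^{(p)}-x_S\|_*$.
The original proof can also be repaired by returning to the restricted form of the thresholding estimate in \cite{Z}.
\end{remark}

\section{Summary}
We have derived the convergence theorems for CNHT, CNHTP, CNOT and CNOTP from one short estimate for each operation in the algorithms and a single stepsize calculation.
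The argument retains the full strength of the results in \cite{MZ} and allows conditions that do not depend on $n$.
Like the original theorems, it requires $\alpha\gamma$ to lie in the range \eqref{standing}.

\end{document}
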